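# Density and connectedness of efficient solutions for strictly pseudomonotone vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cone-convex vector equilibrium problems on compact convex metrizable sets. For a continuous bifunction and an ordering cone with a base, we prove, with no monotonicity assumption, that a set is acyclic if it contains the Henig efficient solutions and is closed under a natural domination relation. If the bifunction is also strictly pseudomonotone, the Henig efficient solutions are dense in the efficient solutions. The Henig efficient, globally efficient and efficient solution sets are then connected, locally connected and acyclic, and the last is arcwise connected.

For a solid cone in a finite dimensional space, continuity can be dropped. If the criteria are strictly pseudomonotone, hemicontinuous, and lower semicontinuous in the second variable, any two weakly efficient solutions lie in a continuum whose other points are all superefficient. This holds although a weighted sum of the criteria may have no solution. Examples show that strictness cannot be omitted, and that continuity and finite dimensionality cannot both be omitted.

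*Keywords:* Vector equilibrium problems; Pseudomonotonicity; Henig efficient solution; Superefficient solution; Density; Connectedness

## 1. Introduction

Let $X$ and $Y$ be real locally convex Hausdorff spaces, and let $C\neq\{0\}$ be a closed convex pointed cone in $Y$. Let $A\subset X$ be a nonempty convex set and $F:A\times A\to Y$ a mapping. The vector equilibrium problem (VEP) asks for an *efficient solution*, that is, a point $x\in A$ with

$$F(x,y)\notin -C\setminus\{0\}\quad\text{for all }y\in A.$$

Gong [11] characterized the weakly efficient, globally efficient, Henig efficient and superefficient solutions of a cone-convex VEP by Lagrange multipliers, also when $A$ is given by cone constraints. The last three kinds have strictly positive multipliers. To know how much of the problem these conditions capture, one must answer two questions. Do the solutions with strictly positive multipliers approximate every efficient solution? Are the solution sets connected?

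For optimization problems these questions go back to Arrow, Barankin and Blackwell [1]; see also [2,17,18]. For equilibrium problems and variational inequalities, connectedness was studied by Lee, Kim, Lee and Yen [16], Cheng [6], Gong [9,10], Han and Huang [13], and Hieu [14]. The closest result is due to Gong and Yao [12], who proved density of the positive proper efficient solutions and connectedness of the efficient solution set for strictly monotone bifunctions.

The usual proof fixes a multiplier, shows that the resulting scalar problem has a nonempty convex solution set, and then varies the multiplier. This works for monotone bifunctions, because monotonicity is preserved by sums. Pseudomonotonicity, a standard hypothesis of the existence theory [3,4], is not preserved by sums. The scalar problem for a fixed multiplier may then have no solution at all (Example 4.2).

In this paper, we answer both questions for strictly pseudomonotone problems on compact convex metrizable sets, in two settings.

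The first setting is that of a continuous $F$ and any cone with a base. Theorem 3.1 is a density and acyclicity principle that needs no monotonicity. Under strict pseudomonotonicity it gives density, connectedness, local connectedness and acyclicity, as well as arcwise connectedness of the efficient solution set (Theorem 3.2).

In the second setting $Y$ is finite dimensional and $C$ is solid, while the criteria are only hemicontinuous in the first variable and lower semicontinuous in the second. This includes variational inequalities on bounded closed convex sets in separable reflexive spaces. Theorem 3.3 joins any two weakly efficient solutions by a continuum whose other points are superefficient. The proof rests on a combinatorial argument about which groups of criteria can be improved simultaneously. We borrow the notion of a dummy from cooperative game theory [19], the selection argument from Browder [5], and Minty's device in the form used in [4].

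Section 4 gives applications and counterexamples. Without strictness, the Henig efficient solution set can be disconnected for two pseudomonotone operators in the plane, in contrast with the monotone case [9]. With infinitely many strictly pseudomonotone criteria and no continuity in the compact topology, efficient solutions can exist while none has a strictly positive multiplier. We do not prove contractibility in either setting, nor arcwise connectedness in the second.

## 2. Preliminaries and definitions

Write $C^*$ for the dual cone of $C$, and $C^\sharp$ for the set of $y^*\in Y^*$ that are positive on $C\setminus\{0\}$. A *base* of $C$ is a convex set $B$ with $C=\operatorname{cone}(B)$ and $0\notin\operatorname{cl}B$. The set

$$C^\Delta(B)=\Big\{y^*\in Y^*:\ \inf_{b\in B}y^*(b)>0\Big\}$$

is nonempty and convex, and $C^\Delta(B)+C^*\subset C^\Delta(B)$. Since $C$ is closed, it follows that

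$$\text{for each }v\notin C\text{ there is }y^*\in C^\Delta(B)\text{ with }y^*(v)<0.\tag{1}$$

The following assumption is in force in Sections 2 and 3.

**(A)** *$A$ is nonempty, compact, convex and metrizable, and $C$ has a base $B$. For every $x\in A$, $F(x,x)=0$ and $F(x,\cdot)$ is $C$-convex.*

Here $C$-convexity means that $y^*(F(x,\cdot))$ is convex for all $y^*\in C^*$. Open sets and neighborhoods in $A$ are relative to $A$.

**Definition 2.1.** (See [11].) A point $x\in A$ is

- *weakly efficient* if $F(x,A)\cap(-\operatorname{int}C)=\emptyset$, where $\operatorname{int}C\ne\emptyset$;
- *globally efficient* if $F(x,A)\cap(-H)\subset\{0\}$ for some pointed convex cone $H$ with $C\setminus\{0\}\subset\operatorname{int}H$;
- *Henig efficient* if $F(x,A)\cap(-\operatorname{int}\operatorname{cone}(B+U))=\emptyset$ for some convex neighborhood $U$ of $0$ with $0\notin\operatorname{cl}(B+U)$;
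- *superefficient* if for each neighborhood $V$ of $0$ there is a neighborhood $U$ of $0$ with $\operatorname{cone}(F(x,A))\cap(U-C)\subset V$.

These sets of solutions are denoted by $V_W,V_G,V_H,V_S$, and the set of efficient solutions by $V_E$.

**Lemma 2.1.** (Gong [11, Theorems 3.1–3.3 and Corollary 3.1].) *A point $x\in A$ belongs to $V_W$, $V_G$, $V_H$ or $V_S$ if and only if*

$$y^*(F(x,y))\geqslant0\quad\text{for all }y\in A\tag{2}$$

*holds for some $y^*$ in $C^*\setminus\{0\}$, $C^\sharp$, $C^\Delta(B)$ or $\operatorname{int}C^*$, respectively. For $V_W$ we assume $\operatorname{int}C\neq\emptyset$. For $V_S$ we assume that $B$ is bounded and closed, and the interior is taken in the strong topology.*

This is the case of [11] with a trivial constraint. Suppose instead that $A=\{x\in X_0:g(x)\in K\}$, where $X_0$ is convex, $K$ is a closed convex pointed cone, $g$ is $K$-concave, $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_0$, and $F(x,\cdot)$ is defined and $C$-convex on $X_0$. Then, by [11], condition (2) can be replaced by the existence of $z^*\in-K^*$ with

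$$z^*(g(x))=0,\qquad y^*(F(x,y))+z^*(g(y))\geqslant0\quad\text{for all }y\in X_0.$$

Our theorems therefore describe the solution sets of these multiplier systems.

We have $V_H\subset V_G\subset V_E$, and $V_E\subset V_W$ when $\operatorname{int}C\ne\emptyset$. If $B$ is bounded and closed, then $V_S=V_H$ [11]. If $\dim Y<\infty$, then $V_S=V_H=V_G$.

**Definition 2.2.** For $z\in A$, put

$$L(z)=\{x\in A:\ F(x,z)\in C\}.$$

Note that $z\in L(z)$. A set $E\subset A$ is *saturated* if $L(z)\subset E$ for all $z\in E$.

**Definition 2.3.** $F$ is *strictly pseudomonotone* if

$$x\ne y,\quad F(y,x)\in C\quad\Longrightarrow\quad F(x,y)\in-C\setminus\{0\}.\tag{3}$$

This holds when $F$ is strictly monotone, that is, when $F(x,y)+F(y,x)\in-C\setminus\{0\}$ for $x\neq y$.

Homology is singular homology with coefficients in an arbitrary field.

**Definition 2.4.** A nonempty set $E\subset A$ is *acyclic* if each open set $O\supset E$ contains an open set $O'\supset E$ such that every reduced cycle in $O'$ bounds in $O$.

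An acyclic set is connected, because separated subsets of a metric space have disjoint neighborhoods. Its reduced Čech cohomology also vanishes, by tautness and the local contractibility of open subsets of $A$ [20, Chapter 6].

A map $J$ from a topological space into the subsets of a finite set is *upper semicontinuous* (usc) if every $x$ has a neighborhood on which $J(x')\subset J(x)$. A *polytope* is the convex hull of a finite set.

**Lemma 2.2.** (Fan, Glicksberg and Hoffman [8].) *If finitely many real convex functions on $A$ are not simultaneously negative at any point, then some convex combination of them is nonnegative on $A$.*

**Lemma 2.3.** (Cf. [5].) *Let $D\subset A$ be closed, and let $Q(x)\subset A$ be convex for $x\in D$. Suppose that for each $x\in D$ some point $y$ belongs to $Q(x')$ for all $x'\in D$ near $x$. Then $Q$ has a continuous selection $q$ with values in a polytope contained in $A$. If $D=A$, then $x\in Q(x)$ for some $x$.*

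**Proof.** Cover $D$ by finitely many of these neighborhoods, and combine the corresponding points $y$ by a partition of unity. If $D=A$, apply Brouwer's theorem to $q$ on the polytope. □

For the next lemma we use Alexander duality in the following form [20, Sections 6.1–6.2]. Let $\Pi\subset R^n$, $n\geqslant2$, be a compact polyhedron. A reduced $k$-cycle $c$ in $R^n\setminus\Pi$ bounds there if, for each $(n-k-1)$-cycle $c'$ in $\Pi$, the map $(z,u)\mapsto z-u$ sends $c\times c'$ to zero in $H_{n-1}(R^n\setminus\{0\})$.

**Lemma 2.4.** *Let $D\subset A$ be closed, and let $c$ be a reduced cycle in $A\setminus D$ whose support $M$ lies in a polytope in $A$. Let $q:D\to A$ be continuous, with values in a polytope in $A$. If*

$$x\notin[q(x),z]\quad\text{for all }x\in D,\ z\in M,$$

*then $c$ bounds in $A\setminus D$.*

**Proof.** Choose a polytope $P\subset A$ containing $M$ and $q(D)$, and regard it as a subset of $R^n$ with $n\geqslant 2$. Let $\pi:R^n\to P$ be the nearest point projection, and put $\tilde D=\pi^{-1}(D\cap P)$. Extend $q\circ\pi$ from $\tilde D$ to a continuous map $\tilde q:R^n\to P$. The set

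$$\Theta=\{u\in R^n:\ u\notin[\tilde q(u),z]\text{ for all }z\in M\}$$

is open. It contains $R^n\setminus P$ and $D\cap P$, hence also $\tilde D$. Take a closed ball $\Delta$ with $P\subset\operatorname{int}\Delta$ and a compact polyhedron $\Pi$ with

$$(\tilde D\cap\Delta)\cup\partial\Delta\subset\Pi\subset\Theta.$$

On $M\times\Pi$, the homotopy $(1-t)z+t\tilde q(u)-u$ avoids $0$. It joins $z-u$ to a map that depends only on $u$. The latter map annihilates every class $c\times c'$, because $c$ is reduced. Hence $c$ bounds in $R^n\setminus\Pi$.

This set lies in the union of the disjoint open sets $(\operatorname{int}\Delta)\setminus\tilde D$ and $R^n\setminus\Delta$. The cycle lies in the first of them, so it bounds there. Finally, $\pi$ maps that set into $P\setminus D$ and fixes $c$. □

## 3. Density and connectedness

We first treat continuous bifunctions. The following lemma gives both the global and the local conclusions.

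**Lemma 3.1.** *Let* (A) *hold and let $F$ be continuous. Let $\bar z\in A$, and let $N\supset L(\bar z)$ be open. There is an open set $N'$ with $\bar z\in N'\subset N$, equal to $A$ if $N=A$, with the following property. For every open set $O\supset V_H$, the set*

$$O'=\{z\in A:\ L(z)\subset O\}$$

*is an open subset of $O$, the set $O\cap N$ is nonempty, and every reduced cycle in $O'\cap N'$ bounds in $O\cap N$.*

**Proof.** For $x\in A\setminus N$ we have $F(x,\bar z)\notin C$. By (1) and compactness, there are closed sets $D_1,\dots,D_p$ covering $A\setminus N$ and functionals $y_1^*,\dots,y_p^*\in C^\Delta(B)$ such that $y_k^*(F(x,\bar z))<0$ on $D_k$. If $N=A$, take $p=0$. Put

$$N'=\{z\in N:\ y_k^*(F(x,z))<0\text{ for all }k\leqslant p,\ x\in D_k\}.$$

This is an open neighborhood of $\bar z$.

Let $O\supset V_H$ be open. A point $z$ belongs to $O'$ exactly when $F(x,z)\notin C$ for all $x$ in the compact set $A\setminus O$. Thus $O'$ is open. Also $O'\subset O$, since $z\in L(z)$.

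Let $M\subset O'\cap N'$ be compact, possibly empty. By (1) and compactness, we can enlarge our list to $y_1^*,\dots,y_r^*\in C^\Delta(B)$, $r\geqslant1$, so that each $(x,z)\in(A\setminus O)\times M$ satisfies $y_k^*(F(x,z))<0$ for some $k$. On the closed set $D=A\setminus(O\cap N)$ define

$$J(x)=\begin{cases}\{1,\dots,r\},&x\in A\setminus O,\\ \{k\leqslant p:\ x\in D_k\},&x\in O\setminus N,\end{cases}$$

$$Q(x)=\{y\in A:\ y_k^*(F(x,y))<0\text{ for all }k\in J(x)\}.$$

The map $J$ is usc with nonempty values. Each $Q(x)$ is convex and does not contain $x$.

Each $Q(x)$ is also nonempty. If $x\in O\setminus N$, it contains $\bar z$. If $x\notin O$ and $Q(x)=\emptyset$, then by Lemma 2.2 some convex combination of the $y_k^*$ satisfies (2). This gives $x\in V_H\subset O$, a contradiction.

Since $F$ is continuous and $J$ is usc, a point of $Q(x)$ belongs to $Q(x')$ for all $x'\in D$ near $x$. Lemma 2.3 now shows that $D\neq A$, that is, $O\cap N\ne\emptyset$. It also gives a continuous selection $q$ of $Q$ with values in a polytope.

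Let $x\in D$ and $z\in M$. By construction, $y_k^*(F(x,z))<0$ for some $k\in J(x)$. The convex function $y_k^*(F(x,\cdot))$ is then negative on $[q(x),z]$, and it vanishes at $x$. Hence

$$x\notin[q(x),z].\tag{4}$$

Finally, take a reduced cycle in $O'\cap N'$. Subdivide it until each simplex lies in a convex subset of $O'\cap N'$, and replace each simplex by the affine simplex with the same vertices. This gives a homologous cycle in $O'\cap N'$ supported in a polytope. Take its support as $M$. By (4) and Lemma 2.4, it bounds in $O\cap N$. □

**Theorem 3.1.** *Let* (A) *hold and let $F$ be continuous. Then*

(i) *$L(z)\cap\operatorname{cl}V_H\neq\emptyset$ for every $z\in A$;*

(ii) *every saturated set $E$ with $V_H\subset E\subset A$ is acyclic, and in particular connected.*

**Proof.** (i) Otherwise the compact sets $L(z)$ and $\operatorname{cl}V_H$ have disjoint open neighborhoods $N$ and $O$, contrary to Lemma 3.1.

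(ii) By (i), $E$ is nonempty. If $O\supset E$ is open, saturation gives $E\subset O'$. Apply Lemma 3.1 with $N=A$. □

**Theorem 3.2.** *Let* (A) *hold, and let $F$ be continuous and strictly pseudomonotone. Then*

(i) *$V_H$ is nonempty and dense in $V_E$;*

(ii) *every set $E$ with $V_H\subset E\subset V_E$ is connected, locally connected and acyclic;*

(iii) *$V_E$ is arcwise connected.*

*In particular,* (ii) *applies to $V_H$, $V_G$ and $V_E$, and to $V_S$ if $B$ is bounded and closed. If $\operatorname{int}C\neq\emptyset$ and* (3) *holds with $-\operatorname{int}C$ in place of $-C\setminus\{0\}$, then* (i)–(iii) *also hold with $V_W$ in place of $V_E$.*

**Proof.** By (3), $L(z)=\{z\}$ for every $z\in V_E$. Thus Theorem 3.1 gives (i), and all of (ii) except local connectedness.

Let $G$ be relatively open in $E$, and let $\bar z\in G$. Choose an open neighborhood $N$ of $\bar z$ with $E\cap\operatorname{cl}N\subset G$, and take $N'$ from Lemma 3.1. We claim that every $z\in E\cap N'$ lies in the quasicomponent of $\bar z$ in $G$.

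If not, $G$ is the union of disjoint relatively open sets $G_1\ni\bar z$ and $G_2\ni z$. They have disjoint open neighborhoods $O_1,O_2$ in $A$. The open set

$$O=O_1\cup O_2\cup(A\setminus\operatorname{cl}N)$$

contains $E$, and $z,\bar z\in O'\cap N'$. By Lemma 3.1 in degree zero, a path in $O\cap N\subset O_1\cup O_2$ joins $z$ to $\bar z$. This is impossible, and the claim follows.

The quasicomponents of $G$ are therefore open. Being also closed in $G$, they are connected. This proves (ii).

For (iii), fix $e^*\in C^\sharp$. The set $A\setminus V_E$ is the union over $n\geqslant1$ of the first projections of the compact sets

$$\{(x,y):\ F(x,y)\in-C,\ e^*(F(x,y))\leqslant-1/n\}.$$

So $V_E$ is a $G_\delta$ set and is completely metrizable. A connected, locally connected, completely metrizable space is arcwise connected, by the Mazurkiewicz–Moore–Menger theorem [15, §50].

Under the stronger form of (3), $L(z)=\{z\}$ for all $z\in V_W$. Since $V_W$ is closed, the same arguments apply. □

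We now drop continuity. For a function $f:A\times A\to R$, consider the following conditions.

**(H1)** *$f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous, for all $x$.*

**(H2)** *$\limsup_{t\downarrow0}f(x+t(y-x),y)\leqslant f(x,y)$ for all $x,y$.*

**(H3)** *If $x\neq y$ and $f(y,x)\geqslant0$, then $f(x,y)<0$.*

**Theorem 3.3.** *Let* (A) *hold, with $\dim Y<\infty$ and $\operatorname{int}C\neq\emptyset$. Let $\Gamma\subset C^*\setminus\{0\}$ be such that every element of $C^*$ is a finite nonnegative combination of elements of $\Gamma$. Suppose that $\gamma\circ F$ satisfies* (H1)–(H3) *for every $\gamma\in\Gamma$.*

*Then $V_S\neq\emptyset$, and any two distinct points $a,b\in V_W$ belong to a compact connected set $\Sigma$ with*

$$\Sigma\setminus\{a,b\}\subset V_S.$$

*Consequently, $V_S$ is dense in $V_W$, and every set between $V_S$ and $V_W$ is connected.*

For $C=R^m_+$ one takes $\Gamma$ to be the coordinate functionals. The hypotheses then concern each criterion separately.

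**Proof.** Since $C$ is closed and pointed, $\Gamma$ spans $Y^*$. Choose $\gamma_1,\dots,\gamma_m\in\Gamma$ spanning $Y^*$. If $a,b\in V_W$ are given, use Lemma 2.1 to enlarge this list so that each of $a,b$ satisfies (2) with a nonzero nonnegative combination of the $\gamma_i$.

Put $f_i=\gamma_i\circ F$. For $I\subset\{1,\dots,m\}$ and $x\in A$, define

$$S_I(x)=\{y\in A:\ f_i(x,y)<0\text{ for all }i\in I\},\qquad \mathcal G(x)=\{I:\ S_I(x)=\emptyset\}.$$

The family $\mathcal G(x)$ is closed under supersets and does not contain $\emptyset$. Call $i$ a *dummy* of a family $\mathcal G$ if

$$I\cup\{i\}\in\mathcal G\ \Longrightarrow\ I\in\mathcal G\quad\text{for all }I.$$

Call $x$ *pivotal* if $\mathcal G(x)$ has no dummy.

*Step 1. Every pivotal point belongs to $V_S$.*

Let $x$ be pivotal. For each $i$ choose $I\notin\mathcal G(x)$ with $I\cup\{i\}\in\mathcal G(x)$. By Lemma 2.2, some convex combination of the functions $f_k(x,\cdot)$, $k\in I\cup\{i\}$, is nonnegative on $A$. The coefficient of $f_i$ is positive, because $S_I(x)\neq\emptyset$.

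Adding these $m$ combinations gives (2) with $y^*=\sum_i\lambda_i\gamma_i$ and all $\lambda_i>0$. As the $\gamma_i$ span $Y^*$, we have $y^*\in\operatorname{int}C^*$. Hence $x\in V_S$.

*Step 2. The map $\mathcal G$ is usc. Moreover, if $J$ is a usc map from $A$ into the nonempty subsets of $\{1,\dots,m\}$, then $J(x)\in\mathcal G(x)$ for some $x$.*

Let $y\in S_I(x)$, and put $y_t=x+t(y-x)$. By (H2), there is $t\in(0,1)$ with $f_i(y_t,y)<0$ for all $i\in I$. By convexity,

$$0=f_i(y_t,y_t)\leqslant(1-t)f_i(y_t,x)+tf_i(y_t,y),$$

so $f_i(y_t,x)>0$. Lower semicontinuity gives $f_i(y_t,x')>0$ for $x'$ near $x$. By (H3),

$$y_t\in S_I(x')\quad\text{for all }x'\text{ near }x.\tag{5}$$

This shows that $\mathcal G$ is usc.

Suppose that $J(x)\notin\mathcal G(x)$ for every $x$. By (5) and the upper semicontinuity of $J$, Lemma 2.3 applies to $Q(x)=S_{J(x)}(x)$ with $D=A$. It gives a point $x\in Q(x)$, contrary to $f_i(x,x)=0$.

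Taking $J\equiv\{i\}$, we find for each $i$ a point satisfying (2) with $y^*=\gamma_i$. This point belongs to $V_W$. If $V_W$ is a singleton, its point satisfies (2) with $y^*=\sum_i\gamma_i$, and the theorem follows. From now on, let $a,b\in V_W$ be distinct.

*Step 3. There is a usc map $J_a$ on $A\setminus\{a\}$, with nonempty values, such that $J_a(x)\notin\mathcal G(x)$ for all $x\neq a$.*

By the choice of the $\gamma_i$, there are a nonempty set $I$ and numbers $\xi_i>0$ with

$$\sum_{i\in I}\xi_if_i(a,x)\geqslant0\quad\text{for all }x\in A.\tag{6}$$

Fix a metric on $A$. Let $\rho_i(x)$ be the distance from $x$ to the nonempty closed set $\{y:f_i(a,y)\leqslant0\}$, and put

$$J_a(x)=\Big\{i\in I:\ \rho_i(x)=\max_{k\in I}\rho_k(x)\Big\}.$$

This map is usc because the $\rho_i$ are continuous.

If the maximum is positive, then $f_i(a,x)>0$ for $i\in J_a(x)$. If it is zero, then $f_i(a,x)\leqslant0$ for all $i\in I$, and (6) forces $f_i(a,x)=0$ for all $i\in I$. In both cases, (H3) gives $a\in S_{J_a(x)}(x)$ for $x\ne a$.

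Define $J_b$ on $A\setminus\{b\}$ in the same way.

*Step 4. There are a compact set $\Sigma_0\ni a,b$, whose other points are pivotal, and a usc map $R$ on $A\setminus\Sigma_0$ with nonempty values, such that*

$$R(x)\cup J_a(x)\notin\mathcal G(x),\qquad R(x)\cup J_b(x)\notin\mathcal G(x)\quad\text{for all }x\in A\setminus\Sigma_0.\tag{7}$$

On $\Omega_0=A\setminus\{a,b\}$, define the *type* of $x$ by

$$\tau(x)=\big(\mathcal G(x),J_a(x),J_b(x)\big).$$

Order types by componentwise inclusion. List the finitely many types that occur as $\tau_1,\dots,\tau_r$, in such a way that $\tau_j>\tau_k$ implies $j<k$. Write $\tau_k=(\mathcal G_k,J_{a,k},J_{b,k})$. By upper semicontinuity, $\{\tau\leqslant\tau_k\}$ is open and $\{\tau\geqslant\tau_k\}$ is closed in $\Omega_0$. By Step 3,

$$J_{a,k}\notin\mathcal G_k,\qquad J_{b,k}\notin\mathcal G_k.\tag{8}$$

We construct open sets $\Omega_0\supset\Omega_1\supset\dots\supset\Omega_r$ and $U_1,\dots,U_r$ such that, for each $k$:

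(a) every point of $\Omega_0\setminus\Omega_k$ is pivotal;

(b) every point of $\Omega_k$ whose type is among $\tau_1,\dots,\tau_k$ lies in $U_1\cup\dots\cup U_k$;

(c) if $x\in\Omega_k\cap\operatorname{cl}U_k$, then $\tau(x)\leqslant\tau_k$; if also $x\in\operatorname{cl}U_j$ with $j<k$, then $\tau_k\leqslant\tau_j$.

Suppose that this has been done for the indices below $k$. The set

$$Z_k=\{x\in\Omega_{k-1}:\ \tau(x)\geqslant\tau_k\}\setminus\bigcup_{j<k}U_j$$

is closed in $\Omega_{k-1}$. By (b) and the order of the list, all its points have type exactly $\tau_k$.

If $\mathcal G_k$ has no dummy, put $\Omega_k=\Omega_{k-1}\setminus Z_k$ and $U_k=\emptyset$.

Otherwise, choose a dummy $d_k$ of $\mathcal G_k$ and put $\Omega_k=\Omega_{k-1}$. The set

$$O_k=\{x\in\Omega_k:\ \tau(x)\leqslant\tau_k\}\setminus\bigcup\{\operatorname{cl}U_j:\ j<k,\ \tau_k\not\leqslant\tau_j\}$$

is open. It contains $Z_k$, because $x\in Z_k\cap\operatorname{cl}U_j$ implies $\tau_k=\tau(x)\leqslant\tau_j$ by (c). Since $\Omega_k$ is metrizable, there is an open set $U_k\supset Z_k$ with $\Omega_k\cap\operatorname{cl}U_k\subset O_k$. In either case, (a)–(c) hold for $k$.

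Put $\Sigma_0=A\setminus\Omega_r$, and define

$$R(x)=\{d_k:\ x\in\operatorname{cl}U_k\},\qquad x\in\Omega_r.$$

This map is usc, and its values are nonempty by (b).

To prove (7), fix $x\in\Omega_r$, and let $k_1<\dots<k_s$ be the indices with $x\in\operatorname{cl}U_k$. By (c),

$$\tau(x)\leqslant\tau_{k_s}\leqslant\dots\leqslant\tau_{k_1}.$$

Put $I_l=J_a(x)\cup\{d_{k_1},\dots,d_{k_l}\}$ for $0\leqslant l\leqslant s$, and suppose that $I_s\in\mathcal G(x)$. Then $I_s\in\mathcal G_{k_s}$.

Whenever $I_l\in\mathcal G_{k_l}$, the dummy property gives $I_{l-1}\in\mathcal G_{k_l}$. For $l>1$, this family is contained in $\mathcal G_{k_{l-1}}$. Descending from $l=s$, we obtain $J_a(x)=I_0\in\mathcal G_{k_1}$. Since $J_a(x)\subset J_{a,k_1}$, we get $J_{a,k_1}\in\mathcal G_{k_1}$, contrary to (8). The same argument applies to $J_b$.

*Step 5. The points $a$ and $b$ lie in the same component of $\Sigma_0$.*

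Suppose not. Then the compact set $\Sigma_0$ is covered by open sets $N_a\ni a$ and $N_b\ni b$ with disjoint closures. Consider the three usc maps

$$J_b\ \text{ on }\operatorname{cl}N_a,\qquad J_a\ \text{ on }\operatorname{cl}N_b,\qquad R\ \text{ on }A\setminus(N_a\cup N_b).$$

Their domains are closed and cover $A$. Let $J(x)$ be the union of the values of those maps whose domain contains $x$. Then $J$ is usc with nonempty values. The first two domains are disjoint, so Step 3 and (7) give $J(x)\notin\mathcal G(x)$ for every $x\in A$. This contradicts Step 2.

Let $\Sigma$ be the component of $\Sigma_0$ containing $a$ and $b$. By Step 1, $\Sigma\setminus\{a,b\}\subset V_S$. A connected metric space with more than one point has no isolated point, so $a\in\operatorname{cl}V_S$. This proves nonemptiness and density. If $V_S\subset E\subset V_W$ and $a,b\in E$, then $\Sigma\subset E$. Hence $E$ is connected. □

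## 4. Application

We apply the results to vector variational inequalities and then examine their hypotheses. Given operators $T_1,\dots,T_m:A\to X^*$, let

$$C=R^m_+,\qquad F(x,y)=\big(\langle T_ix,y-x\rangle\big)_{i=1}^m.\tag{9}$$

An operator $T$ is *pseudomonotone* if $\langle Ty,x-y\rangle>0$ implies $\langle Tx,y-x\rangle<0$. It is *strictly pseudomonotone* if $f(x,y)=\langle Tx,y-x\rangle$ satisfies (H3). It is *hemicontinuous* if it is weak* continuous on line segments.

**Theorem 4.1.** *Let $A$ be a nonempty bounded closed convex subset of a separable reflexive Banach space. Let $T_1,\dots,T_m$ be hemicontinuous and strictly pseudomonotone. Then the points $x\in A$ for which there are $\lambda_1,\dots,\lambda_m>0$ with*

$$\Big\langle\sum_{i=1}^m\lambda_iT_ix,\ y-x\Big\rangle\geqslant0\quad\text{for all }y\in A\tag{10}$$

*form a nonempty, weakly dense subset of $V_W$. The sets $V_S=V_H=V_G$, $V_E$ and $V_W$ of problem* (9) *are weakly connected.*

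**Proof.** In the weak topology, $A$ is compact and metrizable, and each component of $F$ satisfies (H1)–(H3). Apply Theorem 3.3 and Lemma 2.1. □

Theorem 3.1 also applies to problems that are not strict. Following Crouzeix, Marcotte and Zhu [7], a pseudomonotone operator $T$ is *pseudomonotone$_*$* if

$$\langle Tx,y-x\rangle=\langle Ty,x-y\rangle=0\quad\Longrightarrow\quad Tx=\kappa Ty\text{ for some }\kappa>0.$$

This class contains the gradients of pseudoconvex functions [7].

**Theorem 4.2.** *Let $A\subset R^n$ be nonempty, compact and convex, and let $T_1,\dots,T_m$ be continuous and pseudomonotone$_*$. Then the sets $V_S=V_H=V_G$ and $V_E$ of problem* (9) *are acyclic.*

**Proof.** Let $z\in V_E$ and $x\in L(z)$. Pseudomonotonicity gives $F(z,x)\in-C$, so $F(z,x)=0$ by efficiency. Applying pseudomonotonicity again, we get $F(x,z)=0$. Hence $T_ix=\kappa_iT_iz$ with $\kappa_i>0$, and

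$$\langle T_ix,y-x\rangle=\kappa_i\langle T_iz,y-z\rangle\quad\text{for all }y\in A.$$

Thus $x\in V_E$. If $z\in V_H$, then $x\in V_H$ by Lemma 2.1. Both sets are saturated, and Theorem 3.1(ii) applies. □

For a vector optimization problem, $F(x,y)=f(y)-f(x)$ with $f$ continuous and $C$-convex, and $L(z)=f^{-1}(f(z))$ for $z\in V_E$. Under (A), Theorem 3.1(i) then reduces to the Arrow–Barankin–Blackwell theorem $f(V_E)\subset\operatorname{cl}f(V_H)$. Theorem 3.1(ii) shows that $V_H$, $V_G$ and $V_E$ are acyclic.

**Example 4.1.** *Pseudomonotonicity alone does not give connectedness.* Let $A=[-1,1]^2$, and define

$$T_1(s,t)=\begin{cases}(0,\ s^2+t^2),&t\geqslant0,\\(-2st,\ s^2-t^2),&t\leqslant0,\end{cases}\qquad T_2(s,t)=(t,\,-2-s).$$

Both operators are continuous, and $T_2$ is affine and monotone.

To see that $T_1$ is pseudomonotone, associate with each $y$ below the horizontal axis the closed disc $D_y$ that is tangent to the axis at $0$ and has $y$ on its boundary. For $y=(s,t)$ its radius is $(s^2+t^2)/(2|t|)$, and $T_1y$ is a nonzero outer normal to $D_y$ at $y$. Suppose that $\langle T_1y,x-y\rangle>0$.

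- If $y$ is on or above the axis, then $x$ is strictly higher than $y$.
- If $y$ is below the axis, then $x\notin D_y$, so $x\neq0$. Either $x$ is on or above the axis, or $x$ is below it and $y\in\operatorname{int}D_x$.

In every case $\langle T_1x,y-x\rangle<0$, as required.

At $(1,0)$ we have $3T_1+T_2=0$, and at $(-1,0)$ we have $T_1+T_2=0$. Both points are superefficient. However, no point $x=(0,t)$ is efficient:

$$F(x,(-1,t))=(0,-t)\ \text{ if }t>0,\qquad F(x,(1,t))=(0,t)\ \text{ if }t<0,$$

and $F((0,0),(0,1))=(0,-2)$. Therefore $V_S=V_H=V_G$ and $V_E$ are disconnected.

The remaining examples use a common construction. Let $\mathbb B$ be the closed unit ball of $\ell^2$, and put

$$Qu=(u_n/n)_{n\geqslant1},\qquad c=(1/n)_{n\geqslant1},\qquad\varphi(u)=1-\|u\|^2+\sum_{n\geqslant1}2^{-n}u_n^2.$$

Then $0<\varphi\leqslant1$ on $\mathbb B$. For $0<\varepsilon\leqslant1$, the inequality

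$$\langle Qu+\varepsilon c,\ v-u\rangle\geqslant0\quad\text{for all }v\in\mathbb B\tag{11}$$

has a solution $u\in\mathbb B$, obtained by minimizing a convex quadratic function.

Every solution satisfies $Qu+\varepsilon c+\nu u=0$ with $\nu\geqslant0$ and $\nu(1-\|u\|)=0$. Thus $u_n=-\varepsilon/(1+n\nu)$. Since $u\in\ell^2$, we must have $\nu>0$. Hence $\|u\|=1$ and $|u_n|<\varepsilon$ for all $n$, which gives

$$\varphi(u)<\varepsilon.\tag{12}$$

**Example 4.2.** *The multiplier cannot be prescribed in Theorem* 4.1. On $A=\mathbb B$, let

$$T_1u=Qu,\qquad T_2u=\varphi(u)(Qu+c).$$

These operators are norm continuous. They are strictly pseudomonotone, being positive multiples of strictly monotone operators.

If $u$ satisfies (10) with $\lambda_1,\lambda_2>0$, then it satisfies (11) with

$$\varepsilon=\frac{\lambda_2\varphi(u)}{\lambda_1+\lambda_2\varphi(u)}<\frac{\lambda_2}{\lambda_1}\varphi(u).$$

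By (12), $\lambda_2>\lambda_1$. In particular, the variational inequality for $T_1+T_2$ has no solution, although Theorem 4.1 applies.

**Example 4.3.** *Continuity and finite dimensionality cannot both be omitted.* Let $X$ be the Hilbert space of sequences $u=(u^j)_{j\geqslant1}$ in $\ell^2$ with $\sum_j4^{-j}\|u^j\|^2<\infty$. Let

$$A=\{u:\ u^j\in\mathbb B\text{ for all }j\},$$

with the weak topology. Let $Y=\ell^1$ and $C=\ell^1_+$; this cone has a bounded closed base. Define

$$h_k(u,v)=\sum_{j\geqslant1}4^{-j}\langle Qu^j,v^j-u^j\rangle+4^{-k}\langle c,v^k-u^k\rangle,$$

$$F(u,v)=\big(2^{-k}\varphi(u^k)h_k(u,v)\big)_{k\geqslant1}.$$

The functions $h_k$ are uniformly bounded and strictly monotone. Thus (A) and (3) hold, and each coordinate of $F$ satisfies (H1)–(H3).

If each $u^j$ solves (11) with $\varepsilon=2^{-j}$, then $\sum_k2^{-k}h_k(u,v)\geqslant0$ for all $v\in A$. Such a point $u$ is efficient, so $V_E\neq\emptyset$.

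Suppose now that $u\in V_G$. By Lemma 2.1, (2) holds for a bounded sequence $y^*=(\lambda_k)$ of positive numbers. Put $\mu_k=2^{-k}\lambda_k\varphi(u^k)$ and $\mu=\sum_k\mu_k>0$. Then

$$y^*(F(u,v))=\mu\sum_{j\geqslant1}4^{-j}\big\langle Qu^j+(\mu_j/\mu)c,\ v^j-u^j\big\rangle.$$

Varying one block of $v$ at a time, we see that $u^j$ solves (11) with $\varepsilon=\mu_j/\mu$. By (12), $\lambda_j>2^j\mu$ for every $j$, which contradicts boundedness. Hence $V_S=V_H=V_G=\emptyset$, although efficient solutions exist.

## References

[1] K.J. Arrow, E.W. Barankin, D. Blackwell, Admissible points of convex sets, in: Contributions to the Theory of Games II, Princeton Univ. Press, 1953, pp. 87–91.

[2] J. Benoist, Connectedness of the efficient set for strictly quasiconcave sets, J. Optim. Theory Appl. 96 (1998) 627–654.

[3] M. Bianchi, N. Hadjisavvas, S. Schaible, Vector equilibrium problems with generalized monotone bifunctions, J. Optim. Theory Appl. 92 (1997) 527–542.

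[4] M. Bianchi, S. Schaible, Generalized monotone bifunctions and equilibrium problems, J. Optim. Theory Appl. 90 (1996) 31–43.

[5] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[6] Y.H. Cheng, On the connectedness of the solution set for the weak vector variational inequality, J. Math. Anal. Appl. 260 (2001) 1–5.

[7] J.-P. Crouzeix, P. Marcotte, D. Zhu, Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities, Math. Program. 88 (2000) 521–539.

[8] K. Fan, I. Glicksberg, A.J. Hoffman, Systems of inequalities involving convex functions, Proc. Amer. Math. Soc. 8 (1957) 617–622.

[9] X.H. Gong, Efficiency and Henig efficiency for vector equilibrium problems, J. Optim. Theory Appl. 108 (2001) 139–154.

[10] X.H. Gong, Connectedness of the solution sets and scalarization for vector equilibrium problems, J. Optim. Theory Appl. 133 (2007) 151–161.

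[11] X.H. Gong, Optimality conditions for vector equilibrium problems, J. Math. Anal. Appl. 342 (2008) 1455–1466.

[12] X.H. Gong, J.C. Yao, Connectedness of the set of efficient solutions for generalized systems, J. Optim. Theory Appl. 138 (2008) 189–196.

[13] Y. Han, N.J. Huang, Existence and connectedness of solutions for generalized vector quasi-equilibrium problems, J. Optim. Theory Appl. 179 (2018) 65–85.

[14] V.T. Hieu, Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078.

[15] K. Kuratowski, Topology, vol. II, Academic Press, New York, 1968.

[16] G.M. Lee, D.S. Kim, B.S. Lee, N.D. Yen, Vector variational inequality as a tool for studying vector optimization problems, Nonlinear Anal. 34 (1998) 745–765.

[17] E.K. Makarov, N.N. Rachkovski, Efficient sets of convex compacta are arcwise connected, J. Optim. Theory Appl. 110 (2001) 159–172.

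[18] B. Peleg, Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972) 531–536.

[19] L.S. Shapley, A value for $n$-person games, in: Contributions to the Theory of Games II, Princeton Univ. Press, 1953, pp. 307–317.

[20] E.H. Spanier, Algebraic Topology, McGraw–Hill, New York, 1966.
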